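\documentclass[final,1p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathbf{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\Ph}{\mathcal{P}_h}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\begin{frontmatter}

\title{Failure of fixed quadrature rules in a Galerkin FE method for optimal control of 2D space-fractional PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear finite element method for box-constrained optimal control of the 2D Riesz space-fractional equation, with the products of left and right derivatives in the stiffness matrix integrated by a fixed quadrature rule. For stable schemes on quasi-uniform meshes, we find a patch test that is necessary and sufficient for convergence for all data. For every order $1<\alpha<2$, every rule fails this test on certain periodic meshes, and almost surely on randomly perturbed uniform meshes. On these meshes no nonzero pair of state and costate is recovered in the energy norm. On the periodic ones, a stable scheme converges in $L^2$ to the solution of a different control problem, which we identify. Stability is proved for positive rules of high degree, and for rules with interior points when $\alpha$ is near $2$.
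\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Optimal control problems (OCPs) constrained by space-fractional partial differential equations (PDEs) arise when a process with anomalous diffusion is to be steered. Their finite element (FE) matrices contain integrals of non-polynomial functions, so the computed solution depends on how these integrals are evaluated.

We examine this dependence for the problem
\begin{equation}\label{ocp}
\min_{q\in\mathscr K}J(u,q):=\frac12\|u-u_d\|^2_{L^2(\Omega)}+\frac\gamma2\|q\|^2_{L^2(\Omega)},
\end{equation}
subject to
\begin{equation}\label{pde}
Lu:=-\kappa_1\frac{\partial^\alpha u}{\partial|x_1|^\alpha}-\kappa_2\frac{\partial^\alpha u}{\partial|x_2|^\alpha}=g+q\ \text{ in }\Omega,\qquad u=0\ \text{ outside }\Omega .
\end{equation}
Here $1<\alpha<2$, $\kappa_1,\kappa_2,\gamma>0$, $g,u_d\in L^2(\Omega)$, and $\mathscr K=\{q\in L^2(\Omega):v_1\le q\le v_2\}$ with real $v_1<v_2$. The Riesz derivative $\partial^\alpha/\partial|x_i|^\alpha$ has the symbol $-|\xi_i|^\alpha$, so $L$ is positive. We take $\Omega=(0,1)^2$, to which any rectangle is reduced by scaling.

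In \cite{Zhu}, Zhu discretized this OCP by linear elements on triangles. He used the weak form of Ervin and Roop \cite{ER}, which pairs left and right derivatives of order $\alpha/2$, and the variational discretization of Hinze \cite{Hinze}. For sufficiently regular solutions he obtained
\begin{equation}\label{zhu}
\|q-q_h\|_{L^2}+\|p-p_h\|_{H^{\alpha/2}}+\|u-u_h\|_{H^{\alpha/2}}\le Ch,
\end{equation}
where $p$ is the costate. This estimate concerns exactly evaluated integrals. Yang et al.\ \cite{Yang} assemble the same form on unstructured meshes by a Gauss rule on each triangle, and they too analyze the exact form. Yin and Mei \cite{YM} developed a method for computing its entries accurately. For second-order PDEs, a fixed rule of sufficient degree preserves the convergence order \cite{Ciarlet}. For the double-integral form of the fractional Laplacian, Bahr et al.\ \cite{BFM} and del Teso et al.\ \cite{TFG} gave sufficient conditions for convergence, in which the quadrature on each element is refined along with the discretization. To our knowledge, it has not been asked whether (\ref{zhu}) survives a fixed rule, and no necessary condition is known.

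We show that no fixed rule preserves (\ref{zhu}) on all quasi-uniform meshes. Call the scheme \emph{stable} if its bilinear form is coercive uniformly in $h$. Our results are the following.
\begin{itemize}
\item A stable scheme on quasi-uniform meshes converges for all data if and only if it passes a computable patch test (Theorem \ref{thm:test}).
\item For every rule and every $\alpha$, the left side of (\ref{zhu}) stays away from zero whenever $(u,p)\ne(0,0)$, on meshes with two suitable alternating column widths and almost surely on randomly perturbed uniform meshes. This needs no stability. For a stable scheme, $(u_h,p_h)$ also fails to converge to $(u,p)$ in $L^2$ (Theorem \ref{thm:fail}).
\item On periodic meshes, a stable scheme converges in $L^2$ to the solution of an OCP with an explicitly modified state equation (Theorem \ref{thm:limit}).
\item On the uniform mesh, for a stable symmetric rule and nonzero smooth compactly supported $(u,p)$, the $L^2$ error of this pair has the exact order $2-\alpha/2$, unless an explicit constant vanishes (Theorem \ref{thm:unif}).
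\end{itemize}
Lemma \ref{lem:stab} proves stability for positive rules of high degree, and for any rule with interior points when $\alpha$ is close to $2$. We do not decide stability in the remaining cases.

The consistency analysis follows Strang \cite{Strang}. Our patch test is a fractional analogue of the integration constraint for meshfree methods \cite{CWYY}, where inexact integration is also known to spoil convergence \cite{BBOL}. The limit problem is found by Tartar's method of oscillating test functions \cite{Tartar}.

Section \ref{s2} recalls the optimality condition, and Section \ref{s3} introduces the scheme and studies its stability. The patch test is derived in Section \ref{s4} and applied in Section \ref{s5}. Section \ref{s6} treats regular meshes and gives a formula that avoids quadrature.

\section{Optimality condition}\label{s2}

Put $s=\alpha/2$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_t$ for the Fourier norm of $H^t(\R^2)$. Let $H$ be the closure of $C_0^\infty(\Omega)$ in $H^s(\R^2)$. For a bounded Lipschitz function $v$ on $\R^2$, define the continuous functions
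\begin{equation}\label{march}
D_i^\pm v(x)=\frac{s}{\Gamma(1-s)}\int_0^\infty\frac{v(x)-v(x\mp te_i)}{t^{1+s}}\,dt,\qquad i=1,2.
\end{equation}
If $v$ vanishes outside $\Omega$, they are its left and right Riemann--Liouville derivatives of order $s$. Their symbols $(\pm\mathrm i\xi_i)^s$ define them on all of $H$. Set
\[
\D=(D_1^+,D_1^-,D_2^+,D_2^-)^T,\qquad
M=\frac1{2\cos\pi s}\begin{pmatrix}0&\kappa_1&0&0\\ \kappa_1&0&0&0\\0&0&0&\kappa_2\\0&0&\kappa_2&0\end{pmatrix}.
\]
For $v,w\in H$, the product $M\D v\cdot\D w$ vanishes outside $\Omega$. The bilinear form of \cite{Zhu} is therefore
\[
\Lambda(v,w)=\int_\Omega M\D v\cdot\D w\,dx=\int_{\R^2}\big(\kappa_1|\xi_1|^\alpha+\kappa_2|\xi_2|^\alpha\big)\hat v\,\overline{\hat w}\,d\xi .
\]
It is coercive on $H$, uniformly in $s$. Let $S:L^2(\Omega)\to H$ be its solution operator.

If the control-to-state map is $q\mapsto T(g+q)$ with $T$ bounded and self-adjoint on $L^2(\Omega)$, then (\ref{ocp}) is strictly convex. Its solution is characterized by the optimality condition
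\begin{equation}\label{opt}
u=T(g+q),\qquad p=T(u-u_d),\qquad q=P_{\mathscr K}(-p/\gamma),
\end{equation}
where $P_{\mathscr K}$ is the pointwise projection onto $[v_1,v_2]$; see \cite{Hinze}. We call the unique solution of (\ref{opt}) the optimal triplet of $T$. From now on $(q,p,u)$ is the optimal triplet of $S$.

\begin{lemma}\label{lem:ocp}
Let $T_h,T$ be bounded and self-adjoint, and suppose that $T_hf_h\to Tf$ in $L^2(\Omega)$ whenever $f_h\rightharpoonup f$. Then the optimal triplets of $T_h$ converge in $L^2(\Omega)^3$ to that of $T$.
\end{lemma}
\begin{proof}
Every subsequence of the controls has a weakly convergent subsequence. Along it, the three equations in (\ref{opt}) give, in turn, strong convergence of the states, the costates and the controls. The limit solves (\ref{opt}) for $T$ and is thus unique.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $(c_+,c_-)\in\R^2\setminus\{0\}$. If $w\in H$ and $c_+D_1^+w+c_-D_1^-w=0$ in $\Omega$, then $w=0$.
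\end{lemma}
\begin{proof}
Testing with $w$ gives $(c_++c_-)\cos(\pi s/2)\int|\xi_1|^s|\hat w|^2d\xi=0$, which settles the case $c_++c_-\ne0$. Otherwise the symbol is $\mathrm ic\,\mathrm{sgn}(\xi_1)|\xi_1|^s$ with real $c\ne0$. Testing with $x_1w\in H$ and taking real parts, we get
\[
0=\frac c2\int\mathrm{sgn}(\xi_1)|\xi_1|^s\,\partial_{\xi_1}|\hat w|^2d\xi=-\frac{cs}2\int|\xi_1|^{s-1}|\hat w|^2d\xi .\qedhere
\]
\end{proof}

\section{Fully discrete Galerkin FE scheme with quadrature}\label{s3}

Let $\T_h$, $h\to0$, be a sequence of conforming triangulations of $\Omega$. We assume quasi-uniformity: for some $c_0\ge2$, each triangle has diameter at most $c_0h$ and area at least $h^2/c_0$. Let $\Vh\subset H$ be the continuous piecewise linear space, with hat functions $\phi_z$ at the interior vertices $z$. Denote the nodal interpolant by $\Pi_h$ and the $\Lambda$-orthogonal projection onto $\Vh$ by $\Ph$. We use the standard inverse estimates
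\begin{equation}\label{inv}
\|\nabla v\|\le Ch^{s-1}\|v\|_s,\qquad \|v\|_s\le Ch^{-s}\|v\|,\qquad v\in\Vh,
\end{equation}
whose constants depend only on $c_0$.

A \emph{rule} consists of finitely many points of a closed triangle, given by barycentric coordinates $\lambda^j$, and real weights $m_j$ with $\sum_jm_j=1$. It is \emph{symmetric} if it is invariant under permutations of the coordinates. After numbering the vertices of each triangle $K$, we obtain points $x_{K,j}\in K$ and set
\[
Q_h(f)=\sum_{K\in\T_h}|K|\sum_jm_jf(x_{K,j}),\qquad \Lambda_h(v,w)=Q_h(M\D v\cdot\D w).
\]
This is the assembly of \cite{Yang}, with exact values of the derivatives at the points. The scheme seeks $(q_h,p_h,u_h)\in\mathscr K\times\Vh\times\Vh$ such that, for all $v\in\Vh$,
\begin{equation}\label{scheme}
\Lambda_h(u_h,v)=(g+q_h,v),\qquad\Lambda_h(p_h,v)=(u_h-u_d,v),\qquad q_h=P_{\mathscr K}(-p_h/\gamma).
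\end{equation}
It is \emph{stable} if $\Lambda_h(v,v)\ge c\|v\|_s^2$ on $\Vh$ with $c>0$ independent of $h$. In that case $\Lambda_h$ has a solution operator $S_h$, and (\ref{scheme}) defines the optimal triplet of $S_h$.

To control point values, let $f^*(x)$ be the essential supremum of $|f|$ on the disc of radius $c_0h$ about $x$, and put $N(f)=\|f^*\|_{L^2(\R^2)}$. The norm $N$ is translation invariant, and a fixed multiple of the radius gives an equivalent norm. For continuous $f_1,f_2$ and for $v\in\Vh$ we have
\begin{equation}\label{cs}
|Q_h(f_1f_2)|\le C\|f_1^*\|\,\|f_2^*\|,\qquad N(\nabla v)\le C\|\nabla v\|\le Ch^{s-1}\|v\|_s .
\end{equation}
Splitting (\ref{march}) at $t=r$ and using Minkowski's inequality gives
\begin{equation}\label{split}
N(\D v)\le C\big(r^{-s}N(v)+r^{1-s}N(\nabla v)\big),\qquad r>0,
\end{equation}
for Lipschitz $v$. With $r=h$ this yields
\begin{equation}\label{interp}
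N(\D(w-\Pi_hw))\le Ch^{2-s}N(\nabla^2w),\qquad w\in C_0^\infty(\Omega).
\end{equation}
Both (\ref{split}) and (\ref{interp}) also hold with the maximum norm in place of $N$. Below, $\rho_r$ is a standard mollifier supported in the disc of radius $r$.

\begin{lemma}\label{lem:bdd}
For $v,w\in\Vh$ we have $N(\D v)\le C\|v\|_s$ and $|\Lambda_h(v,w)|\le C\|v\|_s\|w\|_s$.
\end{lemma}
\begin{proof}
For $0<\delta\le1$ put $v^\delta=\rho_{\delta h}*v$. Then $N(v-v^\delta)\le\delta hN(\nabla v)$, $N(\nabla v^\delta)\le N(\nabla v)$ and $N(\nabla^2v^\delta)\le C(\delta h)^{-1}N(\nabla v)$. By (\ref{cs}) and (\ref{split}) with $r=\delta h$,
\begin{equation}\label{moll}
N(\D(v-v^\delta))\le C\delta^{1-s}\|v\|_s,\qquad N(\nabla\D v^\delta)\le C\delta^{-s}h^{-1}\|v\|_s .
\end{equation}
For $\delta=1$ we also have $(\D v^\delta)^*\le(\rho_h)^**|\D v|$ and $\|(\rho_h)^*\|_{L^1}\le C$, so $N(\D v^\delta)\le C\|v\|_s$. This proves the first bound, and (\ref{cs}) gives the second.
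\end{proof}

\begin{lemma}\label{lem:stab}
We have $|(\Lambda_h-\Lambda)(v,w)|\le C\epsilon\|v\|_s\|w\|_s$ on $\Vh$ in the following cases.
\begin{itemize}
\item[(a)] The rule has positive weights and is exact for degree $k\ge1$. Here $\epsilon=k^{s-1}$, and $C$ is independent of the rule.
\item[(b)] All points of the rule are interior and $3/2\le\alpha<2$. Here $\epsilon=1-s$, and $C$ is independent of $\alpha$.
\end{itemize}
Thus, for given $c_0$, the scheme is stable in case (a) when $k$ is large, and in case (b) when $\alpha$ is close to $2$.
\end{lemma}
\begin{proof}
(a) By Jackson's theorem, the quadrature error of a Lipschitz function $f$ on $K$ is at most $Ck^{-1}h|K|\sup_K|\nabla f|$. Apply this to $f=M\D v^\delta\cdot\D w^\delta$. By Lemma \ref{lem:bdd} and (\ref{moll}), the total error is at most $C(\delta^{1-s}+k^{-1}\delta^{-s})\|v\|_s\|w\|_s$. Take $\delta=1/k$.

(b) The factor in front of (\ref{march}) is at most $C(1-s)$. Let $\D'$ and $\D''$ be the contributions of $t<h$ and $t>h$. Then $N(\nabla\D''v)\le C(1-s)h^{-s}N(\nabla v)$. If $x\in K$ has distance $d(x)$ from $\partial K$, the numerator in (\ref{march}) equals $\pm t\,\partial_iv|_K$ for $t<d(x)$. Hence $\D'v(x)$ differs from a vector depending only on $K$ by at most
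\[
C(1-s)\,h^{1-s}\log_+\!\big(h/d(x)\big)\,(\nabla v)^*(x).
\]
The logarithm has bounded mean square on $K$ and is bounded at the points $x_{K,j}$. By (\ref{cs}), $\D v$ is therefore a piecewise constant function plus a remainder $e$ with
\[
\|e\|^2+\sum_K|K|\max_j|e(x_{K,j})|^2\le C(1-s)^2\|v\|_s^2 .
\]
The same holds for $w$. Products of piecewise constants are integrated exactly and $M$ is bounded for $s\ge3/4$, so the estimate follows.
\end{proof}

We now define the \emph{defects} of the scheme and their mean square:
\begin{equation}\label{defect}
b_z=h^{s-2}Q_h(\D\phi_z)\in\R^4,\qquad\beta_h^2=h^2\sum_z|b_z|^2 .
\end{equation}
The scheme \emph{passes the patch test} if $\beta_h\to0$. Note that the exact integral of $\D\phi_z$ over $\R^2$ is zero.

\begin{lemma}\label{lem:hat}
Let $|Q_h|$ be defined as $Q_h$ with the weights $|m_j|$. For $R\ge0$,
\[
h^{s-2}|Q_h|\big(|\D\phi_z|\mathbf 1_{|x-z|\ge Rh}\big)\le C(1+R)^{-s},\qquad h^{s-2}|Q_h|\big(|x-z|\,|\D\phi_z|\big)\le Ch^s .
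\]
In particular, $|b_z|\le C$.
\end{lemma}
\begin{proof}
By (\ref{march}), $D_i^\pm\phi_z$ is supported within distance $c_0h$ of the line $z+\R e_i$ and is bounded by $Ch^{-s}(1+|x-z|/h)^{-1-s}$. The part of this strip where $jh\le|x-z|<(j+1)h$ meets a bounded number of triangles. It thus contributes at most $C(1+j)^{-1-s}$ to $h^{s-2}|Q_h|(|\D\phi_z|)$. Summation over $j\le C/h$ gives both bounds.
\end{proof}

\section{Error estimates}\label{s4}

We first show that small defects imply consistency. Matrix weights are included for use in Section \ref{s5}.

\begin{lemma}\label{lem:avg}
Let $\Sigma_h$ be uniformly bounded continuous $4\times4$ matrix functions and $\bar\Sigma$ a constant matrix. Assume that
\begin{gather}
\Big|Q_h(f\Sigma_h)-\bar\Sigma\int_\Omega f\,dx\Big|\le Ch\int_\Omega(\nabla f)^*dx\quad\text{for all smooth scalar }f,\label{A1}\\
\tau_h^2:=h^2\sum_z\big|h^{s-2}Q_h(\Sigma_h^T\D\phi_z)\big|^2\to0.\label{A2}
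\end{gather}
Then, for each $G\in C_0^\infty(\Omega)^4$,
\[
\sup_{v\in\Vh,\ \|v\|_s\le1}\Big|Q_h(\Sigma_hG\cdot\D v)-\int_\Omega\bar\Sigma G\cdot\D v\,dx\Big|\to0 .
\]
\end{lemma}
\begin{proof}
Fix $R\ge1$, let $r=Rh\le1$, and let $\|v\|_s\le1$. Let $\Omega_r$ be the part of $\Omega$ within distance $2r$ of $\partial\Omega$. Each of its points leaves $\Omega$ under one of the translations $\pm2re_i$, and these change $v$ by $O(r^s)$ in $L^2(\R^2)$. Hence $\|v\mathbf 1_{\Omega_r}\|\le Cr^s$. The function $w=\rho_r*(v-v\mathbf 1_{\Omega_r})\in C_0^\infty(\Omega)$ therefore satisfies
\[
\|v-w\|\le Cr^s,\qquad\|w\|_t\le Cr^{s-t}\quad(s\le t\le4).
\]
The scaled Sobolev inequality $N(f)\le C(\|f\|_0+h^2\|f\|_2)$ gives
\[
N(\D w)\le C,\qquad N(\nabla\D w)\le Cr^{-1},\qquad N(\nabla^2w)\le Cr^{s-2}.
\]
Write $v=w+(\Pi_hw-w)+y$. Then $y\in\Vh$ and $\|y\|\le Cr^s$. From (\ref{A1}) and (\ref{interp}), with constants depending on $G$,
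\begin{gather*}
\Big|Q_h(\Sigma_hG\cdot\D w)-\int_\Omega\bar\Sigma G\cdot\D w\,dx\Big|\le C(h+R^{-1}),\\
|Q_h(\Sigma_hG\cdot\D(\Pi_hw-w))|\le CR^{s-2}.
\end{gather*}
Next expand $y=\sum_zy(z)\phi_z$ and replace $G$ by $G(z)$ in the term with index $z$. By Lemma \ref{lem:hat} and the Cauchy--Schwarz inequality,
\[
|Q_h(\Sigma_hG\cdot\D y)|\le Ch^{-s}\|y\|(\tau_h+h^s)\le CR^s(\tau_h+h^s).
\]
Finally, $|\int_\Omega\bar\Sigma G\cdot\D(v-w)\,dx|\le C\|G\|_s\|v-w\|\le C(Rh)^s$. Let $h\to0$ and then $R\to\infty$.
\end{proof}

Let $\square_z$ be the axis-parallel square of side $h$ centered at $z$, and put $\B_h=\sum_zb_zb_z^T\mathbf 1_{\square_z}$. These matrix functions are uniformly bounded, and $\beta_h^2=\int_{\R^2}\operatorname{tr}\B_h\,dx$. For $w\in H$ and $F=M\D w$, define the consistency error and the weighted defect by
\[
\mathcal E_h(w)=\sup_{v\in\Vh,\ \|v\|_s\le1}|(\Lambda_h-\Lambda)(\Ph w,v)|,\qquad\mu_h(w)^2=\int_{\R^2}\B_hF\cdot F\,dx .
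\]

\begin{lemma}\label{lem:cons}
For every $w\in H$, as $h\to0$:
\begin{itemize}
\item[(a)] $\Lambda_h(\Ph w,\Ph w)\to\Lambda(w,w)$;
\item[(b)] $\mu_h(w)\le C\mathcal E_h(w)+o(1)$, with $C$ independent of $w$;
\item[(c)] if $\beta_h\to0$, then $\mathcal E_h(w)\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
The forms $\Lambda_h(\Ph\cdot,\Ph\cdot)$ and the seminorms $\mathcal E_h,\mu_h$ are bounded on $H$ uniformly in $h$. So we may assume $w\in C_0^\infty(\Omega)$, and then $F$ is bounded and Lipschitz. By (\ref{interp}) and Lemma \ref{lem:bdd}, applied to $\Pi_hw-\Ph w$, we have $N(\D(w-\Ph w))\to0$. Thus (a) follows from the convergence of Riemann sums. Moreover,
\begin{equation}\label{res}
\mathcal E_h(w)=\sup_{v\in\Vh,\ \|v\|_s\le1}\Big|Q_h(F\cdot\D v)-\int_\Omega F\cdot\D v\,dx\Big|+o(1).
\end{equation}

For (b), put $c_z=b_z\cdot F(z)$ and $t_h^2=h^2\sum_zc_z^2=\mu_h(w)^2+O(h)$. We test with $v=h^s\sum_zc_z\phi_z$, for which (\ref{inv}) gives $\|v\|_s\le Ct_h$. By Lemma \ref{lem:hat},
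\[
Q_h(F\cdot\D v)=t_h^2+O(h^s),\qquad\text{while}\qquad\int_\Omega F\cdot\D v\,dx=(Lw,v)=O(h^s).
\]
Hence $t_h^2\le Ct_h\mathcal E_h(w)+o(1)$, which gives (b).

For (c), Lemma \ref{lem:avg} applies with $\Sigma_h=\bar\Sigma=I$, since the rule is exact for constants and $\tau_h=\beta_h$. Together with (\ref{res}), (\ref{cs}) and Lemma \ref{lem:bdd}, it yields $\limsup\mathcal E_h(w)\le C\|F-G\|$ for every $G\in C_0^\infty(\Omega)^4$. Such $G$ are dense in $L^2(\Omega)^4$.
\end{proof}

\begin{lemma}\label{lem:nec}
Suppose that solutions of (\ref{scheme}) satisfy $(u_h,p_h)\to(u,p)$ in $H^s\times H^s$ along a subsequence. Then $\mu_h(u)+\mu_h(p)\to0$ along it. If the scheme is stable, convergence of this pair in $L^2\times L^2$ implies convergence in $H^s\times H^s$.
\end{lemma}
\begin{proof}
In either case $q_h\to q$ in $L^2(\Omega)$, by the projection formula. For $v\in\Vh$,
\[
(\Lambda_h-\Lambda)(\Ph u,v)=\Lambda_h(\Ph u-u_h,v)+(q_h-q,v).
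\]
So convergence in $H^s$ gives $\mathcal E_h(u)\to0$, and Lemma \ref{lem:cons}(b) gives $\mu_h(u)\to0$. If only convergence in $L^2$ is known, stability and Lemma \ref{lem:cons}(a) give
\[
c\|u_h-\Ph u\|_s^2\le(g+q_h,u_h-2\Ph u)+\Lambda_h(\Ph u,\Ph u)\to-(g+q,u)+\Lambda(u,u)=0 .
\]
The same arguments apply to the costate, whose right side $u_h-u_d$ converges in $L^2(\Omega)$.
\end{proof}

We can now characterize convergence.

\begin{theorem}\label{thm:test}
For a stable scheme on quasi-uniform meshes, the following are equivalent:
\begin{itemize}
\item[(i)] $\beta_h\to0$;
\item[(ii)] $\|q-q_h\|+\|p-p_h\|+\|u-u_h\|\to0$ for all $g,u_d\in L^2(\Omega)$;
\item[(iii)] $\|q-q_h\|+\|p-p_h\|_s+\|u-u_h\|_s\to0$ for all $g,u_d\in L^2(\Omega)$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (i). For $f\in L^2(\Omega)$ we have $\Lambda_h(S_hf-\Ph Sf,v)=(\Lambda-\Lambda_h)(\Ph Sf,v)$. By stability and Lemma \ref{lem:cons}(c), $S_hf\to Sf$ in $H$. If $f_h\rightharpoonup f$, then $S_hf_h$ is bounded in $H$, and $(S_hf_h,\varphi)=(f_h,S_h\varphi)\to(Sf,\varphi)$ for all $\varphi\in L^2(\Omega)$. By compactness $S_hf_h\to Sf$ in $L^2(\Omega)$, and Lemma \ref{lem:ocp} gives (ii). By Lemma \ref{lem:nec}, (ii) implies (iii).

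Assume (iii). Every $w\in C_0^\infty(\Omega)$ is the optimal state for $u_d=w$ and $g=Lw-P_{\mathscr K}(0)$, so $\mu_h(w)\to0$. Let $\B$ be a weak-$*$ limit point of $\B_h$ in $L^\infty$. It is positive semidefinite, vanishes outside $\Omega$, and satisfies $\B M\D w=0$ a.e.\ for each such $w$. Given $x\in\Omega$, choose four narrow nonnegative bumps $w$ centered at points $x\mp\delta e_i\in\Omega$. By (\ref{march}), the vectors $\D w(x)$ are nonzero multiples of the four coordinate vectors. They remain independent near $x$, so $\B=0$ a.e.\ near $x$. Hence $\B=0$, and $\beta_h^2=\int\operatorname{tr}\B_h\,dx\to0$.
\end{proof}

\section{Nonconvergence and the limit problem}\label{s5}

Let $\T$ be a quasi-uniform triangulation of the plane with mesh parameter $1$, and let $Q$ be the rule summed over all its triangles. By the proof of Lemma \ref{lem:hat}, the sum $b_z(\T)=Q(\D\phi_z)$ converges absolutely. If $\T_h$ coincides with $h\T$ within distance $Rh$ of the vertex $hz$, then
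\begin{equation}\label{local}
|b_{hz}-b_z(\T)|\le C(1+R)^{-s}.
\end{equation}
The same estimate compares two triangulations of the plane.

We call $\T$ \emph{periodic} if it is invariant under $\mathbb Z^2$ and $[0,1]^2$ is a union of its triangles. It generates the meshes $\T_h=h\T|_\Omega$ for $h=1/n$. Triangles that are translates of each other are numbered alike, which is immaterial for symmetric rules. Let $\langle f\rangle$ be the rule summed over the triangles in $[0,1]^2$. Translating each cell to this one shows that, for continuous periodic $f$,
\begin{equation}\label{unfold}
Q(f\D\phi_z)=\langle f\D\Phi_z\rangle,\qquad\Phi_z=\sum_{k\in\mathbb Z^2}\phi_{z+k}.
\end{equation}

For $0<\theta<1$, let $\T^\theta$ be the periodic mesh obtained by cutting the unit square along $x_1=\theta$ and $x_2=1/2$, and then cutting each of the four rectangles along its rising diagonal. Thus $\T^{1/2}$ is uniform. With $\{t\}$ the fractional part and $\zeta(\cdot,\cdot)$ the Hurwitz zeta function, put
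\[
\varpi(t)=\tfrac12\{t\}(1-\{t\}),\qquad Z(t)=\frac{\zeta(s-1,t)}{\Gamma(2-s)},\qquad Z(0)=Z(1).
\]
The Fourier coefficients of $\varpi$ are $(2\pi\mathrm ik)^{-2}$ for $k\ne0$. Hurwitz's formula \cite[Theorem 12.6]{Apostol} states that $Z(t)=\sum_{k\ne0}(2\pi\mathrm ik)^{s-2}e^{2\pi\mathrm ikt}$ on $[0,1]$. Therefore
\begin{equation}\label{hur}
D^\pm\varpi(t)=Z(\{\pm t\}).
\end{equation}
The function $\Phi(x)=\varpi(x_1)-\varpi(x_1-\theta)$ is piecewise linear on $\T^\theta$, and $\Phi_{(0,0)}+\Phi_{(0,1/2)}=\frac12-\Phi/(\theta(1-\theta))$. By (\ref{unfold}) and invariance under the shift $(0,1/2)$, every vertex of $\T^\theta$ has
\begin{equation}\label{btheta}
b_z(\T^\theta)=\pm\frac{B(\theta)}{2\theta(1-\theta)},\qquad B(\theta):=\langle\D\Phi\rangle=(B_+(\theta),B_-(\theta),0,0)^T .
\end{equation}

\begin{lemma}\label{lem:zeta}
For every rule and every $1<\alpha<2$, the set $\Theta=\{\theta:B(\theta)=0\}$ has no accumulation point in $(0,1)$.
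\end{lemma}
\begin{proof}
On a rectangle of $\T^\theta$, the rule acts on functions of $x_1$ as a one-dimensional rule. After scaling to $[0,1]$, this rule has distinct points $t_j$ and nonzero weights $\nu_j$ with $\sum_j\nu_j=1$, all independent of $\theta$ and of the rectangle. By (\ref{hur}),
\begin{align*}
B_+(\theta)={}&\theta\sum_j\nu_j\big[Z(\theta t_j)-Z(1-\theta(1-t_j))\big]\\
&+(1-\theta)\sum_j\nu_j\big[Z(t_j+\theta(1-t_j))-Z((1-\theta)t_j)\big].
\end{align*}
The function $\zeta(s-1,t)$ is holomorphic for $t\notin(-\infty,0]$, and for every $l\ge1$,
\begin{equation}\label{rec}
\zeta(s-1,t)=\sum_{n=0}^{l-1}(t+n)^{1-s}+\zeta(s-1,t+l).
\end{equation}
Each argument of $Z$ above is either constant or a real affine function mapping $(0,1)$ into $(0,1)$. So $B_+$ is holomorphic on $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, and it suffices to show that $B_+\not\equiv0$.

Fix $r>0$ and let $\theta$ be near $-r$ in the upper half-plane. Only the first and third occurrences of $Z$ can be singular at $-r$. By (\ref{rec}),
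\[
\Gamma(2-s)B_+(\theta)=\big[\theta c_1(r)+(1-\theta)c_2(r)\big](\theta+r)^{1-s}+E(\theta),
\]
where $E$ extends holomorphically to a disc about $-r$ and, with $\mathbb N=\{1,2,\dots\}$,
\[
c_1(r)=\sum_{j:\ rt_j\in\mathbb N}\nu_jt_j^{1-s},\qquad c_2(r)=\sum_{j:\ (1+r)(1-t_j)\in\mathbb N}\nu_j(1-t_j)^{1-s}.
\]
The power $(\theta+r)^{1-s}$ is not meromorphic at $-r$. Hence $B_+\equiv0$ would force $c_1(r)=c_2(r)=0$ for all $r>0$. Let $t_J$ be the largest point. If $t_J>0$, then $c_1(1/t_J)=\nu_Jt_J^{1-s}\ne0$. If $t_J=0$, then $c_2(1)=1$. Thus $B_+\not\equiv0$.
\end{proof}

We consider two families of quasi-uniform meshes, with $h=1/n$.
\begin{itemize}
\item[(P)] The meshes generated by $\T^\theta$, where $\theta\notin\Theta$.
\item[(R)] Fix $0<\varepsilon\le1/16$, and let $\omega_k$, $k\in\mathbb Z^2$, be independent and uniformly distributed in $[-\varepsilon,\varepsilon]^2$. In the mesh generated by $\T^{1/2}$, move each interior vertex $hk/2$ to $h(k/2+\omega_k)$, keeping the numbering.
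\end{itemize}
Both can be arbitrarily close to uniform meshes. Indeed, $\varepsilon$ is arbitrary, and every $\theta\ne1/2$ sufficiently near $1/2$ is allowed.

\begin{theorem}\label{thm:fail}
Let $1<\alpha<2$ and let the rule be arbitrary. The following holds on the meshes (P), and almost surely on the meshes (R).
\begin{itemize}
\item[(a)] $\beta_h$ has a positive limit.
\item[(b)] For all data with $(u,p)\ne(0,0)$, no sequence of solutions of (\ref{scheme}) with $h\to0$ satisfies $\|u-u_h\|_s+\|p-p_h\|_s\to0$.
\item[(c)] If the scheme is stable, then $\liminf(\|u-u_h\|+\|p-p_h\|)>0$ for all such data.
\item[(d)] If the scheme is stable and $v_1<0<v_2$, then $\liminf\|q-q_h\|>0$ for some $g,u_d\in C^\infty(\overline\Omega)$.
\end{itemize}
\end{theorem}
\begin{proof}
We claim that $\B_h$ converges weakly-$*$ to $\B\mathbf 1_\Omega$ for a constant matrix $\B\ge0$, and that for some $\theta\notin\Theta$,
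\begin{equation}\label{ker}
\B a\cdot a=0\ \Longrightarrow\ B(\theta)\cdot a=0\qquad(a\in\R^4).
\end{equation}
For (P) this follows from (\ref{local}) and (\ref{btheta}), with $\B=B(\theta)B(\theta)^T/(\theta(1-\theta))^2$.

For (R), move every vertex $k/2$ of $\T^{1/2}$ by $\omega_k$, and let $b(\omega)$ be the defect of the resulting mesh of the plane at the vertex with $k=0$. The defect at vertex $k$ is $b(\omega_{\cdot+k})$. By (\ref{local}), $b$ is a uniform limit of continuous functions of finitely many $\omega_k$. If $Y$ is such a function and $\psi\in C(\overline\Omega)$, then
\[
h^2\sum_{hk/2\in\Omega}\psi(hk/2)\,Y(\omega_{\cdot+k})
\]
has variance $O(n^{-2})$. By Chebyshev's inequality and the Borel--Cantelli lemma, it converges almost surely to $4\,\mathbb E[Y]\int_\Omega\psi\,dx$. Apply this to a sequence of approximations of $bb^T$ and a countable dense set of $\psi$. In view of (\ref{local}), we obtain almost sure weak-$*$ convergence with $\B=4\,\mathbb E[bb^T]$.

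If $\B a\cdot a=0$, then $b(\omega)\cdot a=0$ almost surely. This extends to every $\omega$, because $b$ is continuous in the product topology and the law of $\omega$ has full support. The configurations include $\T^\theta$ for $|\theta-1/2|\le\varepsilon$. So (\ref{ker}) follows from (\ref{btheta}) and Lemma \ref{lem:zeta}, and the claim is proved.

By (\ref{ker}), $\B\ne0$, which gives (a). For $w\in H$, the limit of $\mu_h(w)^2$ is $\int_\Omega\B M\D w\cdot M\D w\,dx$. If it is zero, then (\ref{ker}) gives $B_-D_1^+w+B_+D_1^-w=0$ in $\Omega$, and $w=0$ by Lemma \ref{lem:inj}. Now (b) and (c) follow from Lemma \ref{lem:nec}.

For (d), take $0\ne p\in C_0^\infty(\Omega)$ so small that $q=-p/\gamma$ lies strictly between $v_1$ and $v_2$. For $g=-q$ and $u_d=-Lp$, the optimal triplet is $(q,p,0)$. Suppose that $q_h\to q$ along a subsequence. Then $u_h=S_h(q_h-q)\to0$. The $p_h$ are bounded in $H$, so a further subsequence has an $L^2$ limit $\tilde p$ with $P_{\mathscr K}(-\tilde p/\gamma)=q$. This forces $\tilde p=p$, contrary to (c).
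\end{proof}

We next identify what the scheme computes on a periodic mesh $\T$. Let $X$ be the finite-dimensional space of periodic, continuous, piecewise linear functions with mean zero, and put $\mathcal A(\chi,\chi')=\langle M\D\chi\cdot\D\chi'\rangle$. For $a\in\R^4$, the cell problem is to find $\chi_a\in X$ such that
\begin{equation}\label{cell}
\langle M(a+\D\chi_a)\cdot\D\chi\rangle=0\qquad\forall\chi\in X .
\end{equation}

\begin{theorem}\label{thm:limit}
Let the scheme be stable on the meshes generated by a periodic $\T$. Then $\mathcal A$ is positive definite on $X$, and
\[
\Lambda_*(v,w)=\Lambda(v,w)-\int_\Omega\mathcal A(\chi_{\D v(x)},\chi_{\D w(x)})\,dx
\]
is coercive on $H$. Its solution operator $S_*$ is the strong limit of $S_h$ in $L^2(\Omega)$, and for all data $(q_h,p_h,u_h)$ converges in $L^2(\Omega)^3$ to the optimal triplet of $S_*$. For $\T=\T^\theta$,
\begin{equation}\label{explicit}
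\Lambda_*(v,w)=\Lambda(v,w)-\frac1{\mathcal A(\Phi,\Phi)}\int_\Omega\big(B(\theta)\cdot M\D v\big)\big(B(\theta)\cdot M\D w\big)\,dx .
\end{equation}
\end{theorem}
\begin{proof}
For $0\ne\eta\in C_0^\infty(\Omega)$ and $\chi\in X$, put $W_h=h^s\Pi_h(\eta\,\chi(\cdot/h))$. Then $W_h\to0$ uniformly, and $\limsup\|W_h\|_s\le C\|\eta\|$ by (\ref{inv}). The interpolation error of $\eta\,\chi(\cdot/h)$ is $O(h)$ and its gradient is $O(1)$, so by (\ref{split}) its fractional derivatives are bounded. By (\ref{march}), the commutator $\D(\eta\,\chi(\cdot/h))-\eta\,\D(\chi(\cdot/h))$ is bounded too. Hence, uniformly in $x$,
\begin{equation}\label{osc}
\D W_h=\eta\,(\D\chi)(\cdot/h)+O(h^s).
\end{equation}
Stability now gives
\[
\|\eta\|^2\mathcal A(\chi,\chi)=\lim\Lambda_h(W_h,W_h)\ge c\lim\|\D W_h\|^2=c\|\eta\|^2\|\D\chi\|^2 .
\]
The right side is positive for $\chi\ne0$, as the Fourier series of $\chi$ shows. So (\ref{cell}) is uniquely solvable.

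Define $\Sigma(x)a=M(a+\D\chi_a(x))$, $\Sigma_h=\Sigma(\cdot/h)$ and $\bar\Sigma=\langle\Sigma\rangle$. By (\ref{cell}), $\bar\Sigma a\cdot a'=Ma\cdot a'-\mathcal A(\chi_a,\chi_{a'})$, so $\Lambda_*(v,w)=\int_\Omega\bar\Sigma\D v\cdot\D w\,dx$. Condition (\ref{A1}) follows by freezing $f$ on each period cell. By (\ref{unfold}) and (\ref{cell}), $Q(\Sigma^T\D\phi_z)=0$ at each vertex of $\T$. Thus, for a vertex $z$ of $\T_h$, only the tail outside $\Omega$ remains, and the bound of Lemma \ref{lem:hat} gives
\[
|h^{s-2}Q_h(\Sigma_h^T\D\phi_z)|\le C\big(1+\operatorname{dist}(z,\partial\Omega)/h\big)^{-s}.
\]
This implies (\ref{A2}).

For $v\in C_0^\infty(\Omega)$ and $G\in C_0^\infty(\Omega)^4$, let $v_h$ be the interpolant of $v(x)+h^s\chi_{G(x)}(x/h)$. Then $v_h\rightharpoonup v$ in $H$ and $\limsup\|v_h\|_s\le\|v\|_s+C\|G\|$. By (\ref{interp}) and (\ref{osc}),
\[
M\D v_h=\Sigma_hG+M(\D v-G)+O(h^s)
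\]
uniformly. If $y_h\in\Vh$ and $y_h\rightharpoonup y$ in $H$, Lemmas \ref{lem:avg} and \ref{lem:bdd} therefore yield
\begin{equation}\label{pass}
\limsup|\Lambda_h(v_h,y_h)-\Lambda_*(v,y)|\le C\|\D v-G\|\limsup\|y_h\|_s,
\end{equation}
with $C$ independent of $G$.

Take $y_h=v_h$ in (\ref{pass}) and let $G\to\D v$ in $L^2(\Omega)^4$. Stability and weak lower semicontinuity give $\Lambda_*(v,v)\ge c\|v\|_s^2$, which extends to $H$ by density. Next let $f_h\rightharpoonup f$ in $L^2(\Omega)$, and let $y$ be a weak limit point of $y_h=S_hf_h$ in $H$. Since $\Lambda_h(v_h,y_h)=(f_h,v_h)\to(f,v)$, (\ref{pass}) gives $y=S_*f$. By compactness $S_hf_h\to S_*f$ in $L^2(\Omega)$, and Lemma \ref{lem:ocp} applies.

On $\T^\theta$, uniqueness makes $\chi_a$ invariant under the shift $(0,1/2)$, hence a multiple of $\Phi$. Then (\ref{cell}) gives $\chi_a=-(B(\theta)\cdot Ma)\,\Phi/\mathcal A(\Phi,\Phi)$, which proves (\ref{explicit}).
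\end{proof}

\section{Illustrative examples}\label{s6}

The examples are analytic. The first two show why tests on regular meshes need not reveal the failure, and the third shows how to avoid it.

\medskip\noindent
\textbf{Example 1.} Let $\mathcal U$ be the uniform mesh with vertices $\mathbb Z^2$ and rising diagonals. Here $X=\{0\}$, so $S_*=S$ and a stable scheme converges. The rule still limits the order. For a symmetric rule, put
\[
c_Q=\frac12\sum_jm_j\big[Z(\lambda_1^j)+Z(1-\lambda_1^j)\big].
\]
For the centroid rule, $c_Q=(3^{s-1}-1)\zeta(s-1)/(2\Gamma(2-s))$, which is nonzero for all $1<\alpha<2$. For any symmetric rule, $\Gamma(2-s)c_Q$ is meromorphic in $s\in\mathbb C$ with a pole at $s=2$. So $c_Q$ vanishes for at most finitely many $\alpha\in(1,2)$.

\begin{theorem}\label{thm:unif}
Let the rule be symmetric with $c_Q\ne0$, and let the scheme be stable on the meshes generated by $\mathcal U$. If $u,p\in C_0^\infty(\Omega)$ are not both zero, there are $c,C>0$ such that, for small $h$,
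\[
ch^{2-\alpha/2}\le\|u-u_h\|+\|p-p_h\|\le Ch^{2-\alpha/2},\qquad\|q-q_h\|\le Ch^{2-\alpha/2}.
\]
\end{theorem}
\begin{proof}
Let $E_\xi(x)=e^{\mathrm i\xi\cdot x}$ and let $\Pi$ be interpolation on $\mathcal U$. Translating cells as in (\ref{unfold}), we find
\[
Q(M\D\Pi E_\xi\cdot\D\phi_k)=\sigma(\xi)E_\xi(k),\qquad\sigma(\xi)=\big\langle M\D\Pi E_\xi\cdot\overline{\D\Pi E_\xi}\big\rangle,
\]
where the dot product is bilinear and $\sigma$ is bounded. For $|\xi|\le1$, Taylor expansion of $\sum_k\phi_k(x)e^{\mathrm i\xi\cdot(k-x)}$ gives $\Pi E_\xi=E_\xi(1+\psi_\xi+O(|\xi|^3))$ in $W^{1,\infty}$, where
\begin{align*}
\psi_\xi&=-\tfrac12\big(\Pi[(\xi\cdot x)^2]-(\xi\cdot x)^2\big)\\
&=-\xi_1(\xi_1+\xi_2)\varpi(x_1)-\xi_2(\xi_1+\xi_2)\varpi(x_2)+\xi_1\xi_2\varpi(x_1-x_2).
\end{align*}
By (\ref{march}), $|\D(E_\xi f)-E_\xi\D f|\le C|\xi|^s\|f\|_{L^\infty}$. With $d(\xi)$ the symbol of $\D$, it follows that
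\[
\D\Pi E_\xi=E_\xi\big(d(\xi)+\D\psi_\xi+O(|\xi|^{2+s})\big).
\]
Each of $\{x_1\}$, $\{x_2\}$, $\{x_1-x_2\}$ is a barycentric coordinate on one triangle of the cell, and one minus such a coordinate on the other. So (\ref{hur}) and symmetry give $\langle D_i^\pm\psi_\xi\rangle=-c_Q\xi_i^2$. Therefore
\[
\sigma(\xi)=\sum_i\kappa_i|\xi_i|^{2s}+\ell(\xi)+O(|\xi|^{2+2s}),\qquad
\ell(\xi)=-\frac{2c_Q\cos(\pi s/2)}{\cos\pi s}\sum_i\kappa_i|\xi_i|^{2+s}.
\]
This also holds for $|\xi|\ge1$, where the remainder dominates.

Let $L_1$ be the multiplier with symbol $\ell$, and let $w\in C_0^\infty(\Omega)$. The integrand of $\Lambda_h$ vanishes outside the open set $\Omega$, so the rule may be summed over the whole plane. Fourier inversion and scaling give
\[
\Lambda_h(\Pi_hw,\phi_z)=h^2\big[Lw(z)+h^{2-s}L_1w(z)+O(h^2)\big]
\]
uniformly in $z$. Since $\phi_z$ is even about $z$, we have $(f,\phi_z)=h^2[f(z)+O(h^2)]$ for smooth $f$. Hence $\Lambda_h(\Pi_hw,v)=(Lw+h^{2-s}L_1w,v)+O(h^2)\|v\|$ on $\Vh$. Stability and $S_h\to S$ then yield
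\begin{equation}\label{exp}
h^{s-2}(S-S_h)Lw\to SL_1w\quad\text{in }L^2(\Omega).
\end{equation}
The limit is nonzero for $w\ne0$, because $(L_1w,w)\ne0$.

Put $e_u=(S_h-S)Lu$ and $e_p=(S_h-S)Lp$. Then
\[
u_h-u=e_u+S_h(q_h-q),\qquad p_h-p=e_p+S_h(u_h-u).
\]
As in \cite{Hinze}, the two projection formulas give
\[
\gamma\|q-q_h\|^2\le(p_h-p,q-q_h)\le(e_p+S_he_u,q-q_h).
\]
So $\gamma\|q-q_h\|$ is bounded both by $\|p-p_h\|$ and by $C(\|e_u\|+\|e_p\|)$. Consequently $\|u-u_h\|+\|p-p_h\|$ is comparable to $\|e_u\|+\|e_p\|$, and (\ref{exp}) completes the proof.
\end{proof}

For $\alpha=1.3$ this order is $1.35$, and Table 1 of \cite{Zhu} reports the orders $1.28$ and $1.31$ for the control. The agreement is only suggestive: that paper does not say how its matrix was computed, and its solutions are not compactly supported in $\Omega$.

\medskip\noindent
\textbf{Example 2.} Let $\T_h$ arise from a fixed triangulation by repeatedly joining edge midpoints, and let the rule be symmetric. Inside each coarse triangle the mesh is an affine image of $\mathcal U$. The defects of such a lattice mesh vanish, because its hat functions are translates of one another and sum to $1$, as in (\ref{unfold}). By (\ref{local}), $\beta_h\to0$, so a stable scheme converges. Uniform refinement thus passes the patch test, however irregular the initial mesh is.

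\medskip\noindent
\textbf{Example 3.} Quadrature can be avoided on any triangulation, by applying on each line the one-dimensional closed form of the stiffness matrix (cf.\ \cite{CSW}). For a non-horizontal edge $e$, boundary edges included, let $[\partial_1v]_e$ be the jump of $\partial_1v$ from left to right. For two such edges, let $l_{ee'}$ be the length of their common range of $x_2$, and let $d_0,d_1$ be their horizontal distances at the ends of this range. Then, for $v,w\in\Vh$,
\[
(D_1^+v,D_1^-w)+(D_1^-v,D_1^+w)=\frac1{\Gamma(5-\alpha)}\sum_{e,e':\ l_{ee'}>0}[\partial_1v]_e[\partial_1w]_{e'}\,l_{ee'}\,\frac{d_1^{4-\alpha}-d_0^{4-\alpha}}{d_1-d_0},
\]
where the quotient is read as a derivative if $d_0=d_1$. Indeed, on a horizontal line that meets the edges at the abscissae $x_e$,
\[
D_1^\pm v=\frac1{\Gamma(2-s)}\sum_e[\partial_1v]_e\big(\pm(x_1-x_e)\big)_+^{1-s}.
\]
The beta integral in $x_1$ produces the kernel $|x_e-x_{e'}|^{3-\alpha}/\Gamma(4-\alpha)$. Since edges do not cross, $|x_e-x_{e'}|$ is affine in $x_2$, and integration in $x_2$ gives the formula. The other direction is analogous. Each matrix entry is thus a sum of a bounded number of elementary terms, and the resulting scheme is the exact Galerkin scheme analyzed in \cite{Zhu}.

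\begin{thebibliography}{99}
\bibitem{Zhu} X. G. Zhu, A Galerkin FE method for elliptic optimal control problem governed by 2D space-fractional PDEs, arXiv:2202.09616 (2022).
\bibitem{ER} V. J. Ervin, J. P. Roop, Variational solution of fractional advection dispersion equations on bounded domains in $\mathbb R^d$, Numer. Methods Partial Differential Equations 23 (2007) 256--281.
\bibitem{Hinze} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005) 45--61.
\bibitem{Yang} Z. Yang, Z. Yuan, Y. Nie, J. Wang, X. Zhu, F. Liu, Finite element method for nonlinear Riesz space fractional diffusion equations on irregular domains, J. Comput. Phys. 330 (2017) 863--883; arXiv:1603.09182.
\bibitem{YM} D. Yin, L. Mei, Finite element implementation of general triangular mesh for Riesz derivative, Partial Differ. Equ. Appl. Math. 4 (2021).
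\bibitem{Ciarlet} P. G. Ciarlet, The Finite Element Method for Elliptic Problems, North-Holland, 1978.
\bibitem{BFM} B. Bahr, M. Faustmann, J. M. Melenk, An implementation of $hp$-FEM for the fractional Laplacian, Comput. Math. Appl. 176 (2024) 324--348.
\bibitem{TFG} F. del Teso, S. Fronzoni, D. G\'omez-Castro, Variational crimes in the finite-element method for nonlocal problems: a piece-wise constant quadrature, arXiv:2612.12032 (2026).
\bibitem{Strang} G. Strang, Variational crimes in the finite element method, in: A. K. Aziz (Ed.), The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations, Academic Press, 1972, pp. 689--710.
\bibitem{CWYY} J.-S. Chen, C.-T. Wu, S. Yoon, Y. You, A stabilized conforming nodal integration for Galerkin mesh-free methods, Internat. J. Numer. Methods Engrg. 50 (2001) 435--466.
\bibitem{BBOL} I. Babu\v ska, U. Banerjee, J. E. Osborn, Q. Li, Quadrature for meshless methods, Internat. J. Numer. Methods Engrg. 76 (2008) 1434--1470.
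\bibitem{Tartar} L. Tartar, The General Theory of Homogenization, Springer, 2009.
\bibitem{Apostol} T. M. Apostol, Introduction to Analytic Number Theory, Springer, 1976.
\bibitem{CSW} H. Chen, C. Sheng, L.-L. Wang, On explicit form of the FEM stiffness matrix for the integral fractional Laplacian on non-uniform meshes, Appl. Math. Lett. 113 (2021) 106864.
\end{thebibliography}

\end{document}
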